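# Beating the Composition Privacy Loss for Fixed Estimation Error on Sparse Regular Occupancy Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the user-level $(\epsilon,\delta)$-differentially private release of sample means and variances of disjoint subsets ("grids") of a dataset, when the numbers of user contributions are public. Suppose that each of $L$ users occupies $k$ grids, that each grid has $n$ equally weighted users, and that $\epsilon\le1$ and $\delta\le n^{-2}$. For a fixed, small estimation error, releasing the grids independently requires a privacy loss of order $\min\{k,\sqrt{k\ln(1/\delta)}\}/n$, however the contributions are clipped. Our main result is that on locally sparse arrays, which include typical random arrays with large $L$, the optimal loss over all mechanisms is $\Theta(\sqrt k/n)$ for every $\delta$ down to $\exp(-L/(10^4k^2n^3))$. The factor $\sqrt{\ln(1/\delta)}$ of advanced composition thus disappears, and composition is suboptimal by a factor of up to $\sqrt k$. On the same arrays, we also determine the optimal order for errors between $1/n$ and $n^{-1/2-\eta}$, for fixed $\eta>0$. The key idea is to suppress users whose data are aligned with the sampled noise.

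## I. Introduction

In spatio-temporal datasets, a user typically contributes samples to several grids, such as areas of a city in different timeslots. User-level differential privacy (DP) protects all these samples together, so the privacy loss accumulates over the grids that the user occupies. Rameshwar and Tandon [1] asked how far this loss can be reduced for a fixed worst-case estimation error, when the *occupancy array* of contribution counts is public. They gave a greedy suppression algorithm for pure DP and proposed extending it to $(\epsilon,\delta)$-DP through advanced composition.

There is a natural guess for the answer. If each user occupies $k$ grids and each grid has $n$ equally weighted users, then Laplace or Gaussian noise [2], [3] gives error $\alpha$ with

$$\epsilon=O\left(\frac{\min\{k,\sqrt{k\ln(1/\delta)}\}}{\alpha n}\right).\tag{1}$$

The underlying composition bounds are tight [4], [5]. Moreover, Steinke and Ullman [6] proved that no mechanism improves on (1) when all users occupy the same $k$ grids, for $2^{-\Omega(n)}\le\delta\le n^{-1-\Omega(1)}$.

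Their proof makes about $\ln(1/\delta)$ copies of each user. Such copies need not exist when different users occupy different grids. We show that the guess (1) is then false, and that for fixed error the optimal loss can be independent of $\delta$ over an exponentially large range.

### A. Comparison with related work and contributions

The works [1], [7] optimize within classes of clipping rules followed by independent noise. The work [8] proves asymptotic optimality of Gaussian noise within a class of additive mechanisms. A $\sqrt k$ dependence without $\delta$ is known for local randomizers [9], but these need $\epsilon$ of order $\sqrt{k/n}$ for fixed error, rather than $\sqrt k/n$. We know of no earlier improvement on the order of (1) for worst-case data on a regular array.

Our contributions, all for $\epsilon\le1$, are as follows.

1. On regular, locally sparse arrays, we achieve error $\alpha\ge k^{-1/2}$ with $\epsilon=O(\sqrt{k\ln(1/\alpha)}/(\alpha n))$ and with $\delta$ exponentially small in the number of users. For $1/n\le\alpha<k^{-1/2}$, the same holds with $\ln n$ in place of $\ln(1/\alpha)$.
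2. For every regular array and $\delta\le n^{-2}$, we prove a lower bound on all mechanisms. It matches the above when $\alpha$ is a small constant. It matches the better of the above and Laplace noise when $\alpha\le n^{-1/2-\eta}$.
3. In the same range, we show that independent releases of the grids cannot improve on (1), whatever clipping rule, noise, or privacy accounting they use.
4. For arbitrary arrays, we give an unbiased linear-time mechanism. It improves on the Gaussian mechanism when users overlap little and grids are not too crowded, as quantified in Theorem III.1.

The first mechanism is an exponential mechanism [10], and its use of optimality conditions resembles objective perturbation [11]. The $\sqrt k/(\alpha n)$ part of our lower bound is the standard fingerprinting argument [12], [13]. The remaining part reduces to data-independent noise, a strategy used in [14], although our reduction works through mutual information.

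### B. Organization of material

Section II formulates the problem and states the main theorem. Section III describes the two mechanisms. Section IV analyzes the second of these on locally sparse arrays, and Section V proves the lower bounds. Section VI concludes the paper. Two supporting lemmas are proved in the appendices.

## II. Preliminaries

### A. Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, and $u_T$ for the restriction of $u$ to the coordinates in $T$. Throughout, $\lambda:=\ln(1/\delta)$.

A random vector $z$ is *subgaussian* if $\mathbb E e^{\langle u,z\rangle}\le e^{\|u\|^2}$ for all $u$. In that case,

$$\mathbb E\langle u,z\rangle^2\le2\|u\|^2,\qquad \Pr[\langle u,z\rangle>s]\le e^{-s^2/(4\|u\|^2)}\quad(s>0).\tag{2}$$

### B. Problem Formulation

We follow [1]. There are $L$ users and $G$ grids. User $j$ contributes $m_{g,j}$ samples to grid $g$, and the occupancy array $(m_{g,j})$ is public. Samples lie in a known interval, which we take to be $[0,1]$. Let $\mathcal G_j$ be the set of grids occupied by user $j$, and $\mathcal L_g$ the set of users in grid $g$. Define

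$$a_{g,j}:=\frac{m_{g,j}}{\sum_i m_{g,i}},\qquad a_j:=(a_{g,j})_g,\qquad \Delta_1:=\max_j\|a_j\|_1,\qquad\Delta_2:=\max_j\|a_j\|.$$

The vector of sample means can be written as

$$\mu=\Delta_2\sum_jx_j,\qquad 0\le x_{g,j}\le a_{g,j}/\Delta_2,$$

where $x_j$ depends only on the samples of user $j$, and $\|x_j\|\le1$. We write $x=(x_j)$. The *error* of a mechanism $M$ is the supremum of $\mathbb E|M_g-\mu_g|$ over all grids and datasets.

We state all results for means. To release variances as well, run the mechanism again on the squared samples, project both outputs to $[0,1]^G$, and subtract the squared mean estimates. If the mean error is $\alpha$, the variance error is at most $3\alpha$, and the privacy parameters double.

### C. User-Level Differential Privacy and Composition

Distributions $P,P'$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for every event $E$. A mechanism is user-level $(\epsilon,\delta)$-DP if its outputs are $(\epsilon,\delta)$-close on any two *neighbouring* datasets, that is, datasets that differ only in the sample values of one user.

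Let $\epsilon^\star(\alpha,\delta)$ be the infimum of $\epsilon$ over all $(\epsilon,\delta)$-DP mechanisms with error at most $\alpha$. A mechanism is *gridwise* if it computes each $M_g$ from the records of grid $g$ alone, with independent randomness across grids. The mechanisms of [1] are gridwise. Let $\epsilon^{\rm grid}(\alpha,\delta)$ be the same infimum over gridwise mechanisms.

### D. Locally Sparse Arrays and the Main Theorem

**Definition II.1.** For $k,n\ge2$, an array is *$(k,n)$-regular* if $|\mathcal G_j|=k$ and $|\mathcal L_g|=n$ for all $j,g$, and every nonzero $a_{g,j}$ equals $1/n$. Then $G/L=k/n$ and $\Delta_2=\sqrt k/n$.

Set $t:=\lfloor L/(200k^2n^2)\rfloor$. A regular array is *locally sparse* if:

- $\ln L\ge C_0\ln^2(kn)$, where $C_0$ is a sufficiently large absolute constant; and
- every set $S$ of grids and every set $T$ of at most $t$ users span at most $2(|S|+|T|)$ nonzero entries.

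Such arrays are typical, as the next lemma, proved in Appendix A, shows.

**Lemma II.1.** *Let $n$ divide $L$, with $\ln L\ge C_0\ln^2(kn)$. In each of $k$ timeslots, partition the users independently and uniformly into grids of $n$ users, each contributing one sample. With probability at least $1-C(kn)^3/L$, the array is locally sparse and any two users share at most two grids.*

**Theorem II.1.** *Consider a $(k,n)$-regular, locally sparse array. Let*

$$\frac1n\le\alpha\le\frac1{400},\qquad \delta_{\min}:=\exp\left(-\frac{L}{10^4k^2n^3}\right)\le\delta\le\frac1{n^2}.$$

*Put $\omega:=\ln(1/\alpha)$ if $\alpha\ge k^{-1/2}$, and $\omega:=\ln n$ otherwise. Put $\Xi(u):=\sqrt{k\min\{k,u\}}/(\alpha n)$. Then*

$$c\,\Xi\left(\ln\left(2+\frac1{\alpha^2n}\right)\right)\le\epsilon^\star(\alpha,\delta)\le C\,\Xi(\omega),\qquad c\,\Xi(\lambda)\le\epsilon^{\rm grid}(\alpha,\delta)\le C\,\Xi(\lambda),$$

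*where each bound is asserted whenever its value is at most $1$.*

The upper bounds follow from (1) and Theorem IV.1, and the lower bounds from Theorems V.1 and V.2. The bounds on $\epsilon^\star$ coincide in two regimes.

**Corollary II.1.** *Under the same assumptions, and for privacy losses at most $1$:*

1. *For fixed $\alpha$, we have $\epsilon^\star=\Theta_\alpha(\sqrt k/n)$ and $\epsilon^{\rm grid}/\epsilon^\star=\Theta_\alpha(\sqrt{\min\{k,\lambda\}})$.*
2. *For fixed $\eta>0$ and $\alpha\le n^{-1/2-\eta}$, we have $\epsilon^\star=\Theta_\eta\big(\sqrt{k\min\{k,\ln n\}}/(\alpha n)\big)$.*

## III. Mechanisms for Releasing DP Estimates

If we release $\sum_jx_j+\sigma Z$ with $Z$ standard Gaussian, then the privacy loss of user $j$ is about $\langle x_j,Z\rangle/\sigma$. The Gaussian mechanism takes $\sigma$ of order $\sqrt\lambda/\epsilon$ to cover the rare event that this inner product is large. Both our mechanisms instead suppress the user on that event. The difficulty is that these suppressions leak information about *other* users.

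### A. SUPPRESS

Here the array is arbitrary. Let $\kappa\in(0,1]$ satisfy $\langle a_i,a_j\rangle\le\kappa\Delta_2^2$ for all $i\ne j$, and set

$$\rho:=\frac{\kappa\Delta_1+\max_g\sum_ja_{g,j}^2}{\Delta_2^2},\qquad\tau^2:=100(1+\kappa\lambda)\ln(2+\epsilon\rho\lambda),\qquad\sigma:=\frac{C_1\tau}{\epsilon},$$

with $C_1$ a large absolute constant. Fix a smooth, even function $w_0:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $w(h):=w_0(h/\tau)$.

The mechanism draws independent $Z,Z'\sim\mathcal N(0,I_G)$ and releases $\Delta_2Y$, where

$$Y:=\sum_j\frac{w(\langle x_j,Z\rangle)}{\pi_j}\,x_j+\sigma Z+\sigma Z',\qquad \pi_j:=\mathbb E\,w(\langle x_j,Z\rangle)\ge\frac12 .$$

This takes linearly many arithmetic operations and one scalar Gaussian integral per user.

**Theorem III.1.** *For $0<\epsilon\le1$ and $0<\delta\le1/e$, SUPPRESS is $(\epsilon,\delta)$-DP and unbiased. Its root-mean-square error in each grid is at most*

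$$\frac{C\Delta_2}{\epsilon}\sqrt{(1+\kappa\lambda)\ln(2+\epsilon\rho\lambda)}.$$

For example, consider a regular array in which any two users share at most two grids. Then $\kappa=2/k$ and $\rho=3n/k$. For $\lambda\le k$, the factor $\sqrt\lambda$ of the Gaussian mechanism becomes $O(\sqrt{\ln(2+\epsilon n\lambda/k)})$. This is $O(\sqrt{\ln(2+\lambda)})$ if $\epsilon n\le k$, and a constant if $\epsilon n\lambda\le k$.

To prove the theorem, fix a user $\ell$ and write $\Gamma_{ij}:=\langle x_i,x_j\rangle$. Define the contribution of the other users, and its derivative in the direction $x_\ell$:

$$R(z):=\sum_{j\ne\ell}\frac{w(\langle x_j,z\rangle)}{\pi_j}x_j,\qquad\Phi(z):=\sum_{j\ne\ell}\frac{w'(\langle x_j,z\rangle)}{\pi_j}\Gamma_{j\ell}\,x_j .$$

The following lemma is proved in Appendix B.

**Lemma III.1.** *With $p:=\lceil\lambda\rceil+5$, and for every grid $g$,*

$$\big(\mathbb E\|\Phi(Z)\|^{2p}\big)^{1/(2p)}\le\frac{C\tau^2}{\epsilon\sqrt\lambda},\qquad\operatorname{Var}\Big(\sum_j\frac{w(\langle x_j,Z\rangle)}{\pi_j}x_{g,j}\Big)\le\frac C{\epsilon^2}.$$

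*Proof of Theorem III.1.* Unbiasedness is immediate, and the error bound follows from the second estimate of the lemma.

For privacy, let $J(z):=z+w(\langle x_\ell,z\rangle)x_\ell/(\sigma\pi_\ell)$. Consider

$$Y=\sigma J(Z)+R(Z)+\sigma Z',\qquad\tilde Y:=\sigma J(Z)+R(J(Z))+\sigma Z',\qquad Y^0:=\sigma Z+R(Z)+\sigma Z'.$$

The law of $Y^0$ does not depend on $x_\ell$.

The map $J$ is an increasing bijection of each line parallel to $x_\ell$, with Jacobian determinant $1+O(1/\sigma)$. It moves $z$ only if $|\langle x_\ell,z\rangle|\le2\tau$, so $\big|\|J(z)\|^2-\|z\|^2\big|\le C\tau/\sigma$. Hence the densities of $J(Z)$ and $Z$ agree within a factor $e^{C\tau/\sigma}\le e^{\epsilon/4}$. By post-processing, $\tilde Y$ and $Y^0$ are $(\epsilon/4,0)$-close.

Given $Z$, the vectors $Y$ and $\tilde Y$ are Gaussian with covariance $\sigma^2I$. Their means are at distance

$$d(Z):=\|R(J(Z))-R(Z)\|\le\int_0^{2/\sigma}\|\Phi(Z+ux_\ell)\|\,du .$$

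A Gaussian change of measure and Cauchy–Schwarz give $\mathbb E\|\Phi(Z+ux_\ell)\|^p\le e^{u^2/2}(\mathbb E\|\Phi(Z)\|^{2p})^{1/2}$. By Lemma III.1 and the inequalities of Minkowski and Markov,

$$\frac{d(Z)}{\sigma}\le\frac{C\tau^2}{\sigma^2\epsilon\sqrt\lambda}=\frac{C\epsilon}{C_1^2\sqrt\lambda}$$

except with probability $e^{-p}\le\delta/100$. Standard Gaussians whose means are within $c\epsilon/\sqrt\lambda$ are $(\epsilon/4,\delta/20)$-close [3, Thm. A.1]. So $Y$ and $\tilde Y$ are $(\epsilon/4,\delta/10)$-close for large $C_1$.

Passing from a dataset to $Y^0$, and from there to a neighbouring dataset, gives the parameters $\epsilon$ and $(1+e^{3\epsilon/4})\delta/10\le\delta$. ∎

### B. CONJUGATE

In SUPPRESS, the parameter $\delta$ pays for a failure in the neighbourhood of one user. To reach much smaller $\delta$, we bound each user's effect on the log-density of the output directly.

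Let $Q:=[-1,1]^G$, let $b,\tau,r\ge1$, and let $\sigma\ge4b\tau$. For each dataset $x$, suppose that we are given:

- smooth functions $f_j$ on $Q$, with $|f_j|\le b\tau$ and $\|\nabla f_j\|\le b$, where $f_j$ depends on the dataset only through $x_j$;
- a seminorm $\|\cdot\|_x\le\|\cdot\|$, which may depend on the whole dataset.

Define

$$F_x(z):=\frac{\|z\|^2}2+\frac1\sigma\sum_jf_j(z),\qquad K_x:=\{z\in Q:\|z\|_x\le2r\},$$

$$V_x(y):=\max_{z\in K_x}\{\langle y,z\rangle-F_x(z)\}.$$

The mechanism draws $y$ from the law $P_x$ with density $e^{-V_x}/I_x$ and releases the projection of $\Delta_2\sigma y$ onto $[0,1]^G$. The normalizer $I_x$ is finite because $K_x$ contains the unit ball.

With $f_j(z)=\langle x_j,z\rangle$ and no constraint on $z$, this would be the Gaussian mechanism. Bounding $f_j$ caps the influence of user $j$, but can destroy the convexity of $F_x$. The next proposition shows that convexity on a set of high probability suffices.

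**Proposition III.1.** *Suppose that, for some $\delta_0<1/4$ and every $x$:*

*(A) $\nabla^2F_x\succeq\frac12I$ on $K_x$;*

*(B) every $Q$-valued subgaussian vector $z$ satisfies $\Pr[\|z\|_x>r]\le\delta_0$.*

*Then CONJUGATE is $(4b\tau/\sigma,4\delta_0)$-DP. Moreover, for every $x$ there is a $Q$-valued subgaussian vector $z$ such that, for all $g$,*

$$\mathbb E|M_g-\mu_g|\le3\Delta_2\sigma+\delta_0+\mathcal E_g,\qquad\mathcal E_g:=\Delta_2\,\mathbb E\Big|\sum_j(\nabla f_j(z)-x_j)_g\Big|.\tag{3}$$

*Proof.* By (A) and the duality between strong convexity and smoothness, the maximizer $z_x(y)$ is unique, equals $\nabla V_x(y)$, and is $2$-Lipschitz in $y$. Thus

$$V_x(y-u)\le V_x(y)-\langle u,z_x(y)\rangle+\|u\|^2.$$

Since $\int e^{-V_x(y-u)}dy=I_x$, it follows that $z_x(y)$ is subgaussian under $P_x$.

If $z=z_x(y)$ satisfies $\|z\|_x\le r$, then $K_x$ coincides with $Q$ near $z$. Therefore

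$$y=\nabla F_x(z)+\nu,\qquad\text{with }\langle\nu,z'-z\rangle\le0\text{ for all }z'\in Q.\tag{4}$$

Conversely, any $z\in K_x$ that satisfies (4) is the maximizer.

*Privacy.* Let $x,x'$ be neighbours. Let $E$ be the set of $y$ for which $z=z_x(y)$ has both $\|z\|_x\le r$ and $\|z\|_{x'}\le r$. By (B), $P_x(E)\ge1-2\delta_0$.

Take $y\in E$ and put $z':=z_{x'}(y)$. Since $z\in K_{x'}$, optimality of $z'$ gives $\langle y-\nabla F_{x'}(z'),z-z'\rangle\le0$. Combining this with (4) and (A),

$$\tfrac12\|z'-z\|^2\le\langle\nabla F_{x'}(z')-\nabla F_{x'}(z),z'-z\rangle\le\langle\nabla F_x(z)-\nabla F_{x'}(z),z'-z\rangle .$$

Hence $\|z'-z\|\le4b/\sigma\le r$, and so $z'\in K_x$. Each maximizer is thus feasible for the other problem, which yields

$$|V_x(y)-V_{x'}(y)|\le\gamma:=2b\tau/\sigma\qquad\text{on }E.$$

It follows that $I_{x'}\ge e^{-\gamma}(1-2\delta_0)I_x$, and the same holds with $x,x'$ exchanged. For any event $H$, therefore,

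$$P_x(H)\le2\delta_0+\frac{e^{2\gamma}}{1-2\delta_0}P_{x'}(H).$$

Multiplying by $1-2\delta_0$ gives $P_x(H)\le e^{2\gamma}P_{x'}(H)+4\delta_0$.

*Error.* Let $E_0:=\{y:\|z_x(y)\|_x\le r\}$. Its complement contributes at most $\delta_0$ to the error. On $E_0$, (4) reads $\sigma y=\sigma z+\sigma\nu+\sum_j\nabla f_j(z)$. Since $|z_g|\le1$, it suffices to show that $\mathbb E[|\nu_g|\mathbf 1_{E_0}]\le2$.

Suppose that $y\in E_0$ and $\nu_g>s>0$. Then $z_g=1$. By (4), the point $y-se_g$ has the same maximizer, so its density is $e^s$ times that of $y$. Hence $P_x(E_0\cap\{\nu_g>s\})\le e^{-s}$. The same holds for $-\nu_g$, and integrating over $s$ finishes the proof. ∎

## IV. The Privacy Loss of CONJUGATE on Locally Sparse Arrays

**Theorem IV.1.** *Consider a $(k,n)$-regular, locally sparse array. Let $1/n\le\alpha\le1/2$, and let $\omega,\delta_{\min}$ be as in Theorem II.1. There is an absolute constant $C$ such that, if $\epsilon:=C\sqrt{k\omega}/(\alpha n)\le1$, then some $(\epsilon,\delta_{\min})$-DP mechanism has error at most $\alpha$.*

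We apply Proposition III.1 with an absolute constant $b$ and

$$\sigma:=\frac{\alpha n}{16\sqrt k},\qquad\tau^2:=C_2\,\omega,\qquad\delta_0:=e^{-t/(16n)},$$

where $C_2$ is a large absolute constant. The constant $C$ is chosen so that $\epsilon=4b\tau/\sigma$, and hence $\sigma\ge4b\tau$. The lower bound on $L$ gives $t\ge\max\{n,L/(400k^2n^2)\}$ and $4\delta_0\le\delta_{\min}\le\alpha$.

It therefore remains to choose the functions and seminorms so that (A) and (B) hold and $\mathcal E_g\le\alpha/2$. We first record what sparsity provides, and then treat the two ranges of $\alpha$.

### A. Consequences of Local Sparsity

The entries of $x_j$ are now at most $1/\sqrt k$. Let $X$ be the matrix with rows $x_j$. Its row and column sums give $\|X\|^2\le n$. Write $h_j:=\langle x_j,z\rangle$ and $q_j(z):=\|z_{\mathcal G_j}\|^2/k$.

**Lemma IV.1.** *Let $|T|\le t$. There are partitions $\mathcal G_j=\mathcal G_j'\cup\mathcal G_j''$, $j\in T$, such that $|\mathcal G_j'|\le2$ and each grid lies in at most two of the sets $\mathcal G_j''$.*

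*Further, let each $v_j$ be supported on $\mathcal G_j$ with $\|v_j\|_\infty\le1/\sqrt k$, and let $c_j\in[0,1]$. Then, for all $d\in\mathbb R^G$,*

$$\sum_{j\in T}c_j\langle v_j,d\rangle^2\le4\sum_{j\in T}c_jq_j(d)+4\|d\|^2.\tag{5}$$

*In particular, the submatrix $X_T$ of rows in $T$ satisfies $\|X_T\|^2\le\Lambda:=4(1+n/k)$.*

*Proof.* View the nonzero entries of the users in $T$ as edges of a bipartite graph. Any set of edges touches at least half as many vertices. By Hall's theorem, each edge can be assigned to one of its endpoints so that no vertex receives more than two. Let $\mathcal G_j'$ correspond to the edges assigned to user $j$.

Cauchy–Schwarz gives $\langle v_j,d\rangle^2\le4q_j(d)+2\|d_{\mathcal G_j''}\|^2$, and summing proves (5). The last claim follows from $\sum_jq_j(d)=(n/k)\|d\|^2$. ∎

### B. The Case $\alpha\ge k^{-1/2}$

When $\tau$ is a constant, a constant fraction of the users may have $|h_j|>\tau$. We offset their negative curvature by giving all other users a small positive curvature.

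Fix a smooth $\varphi$ with $\varphi(u)=u+u^2/2$ on $[-1,1]$ and $|\varphi|,|\varphi'|,|\varphi''|\le b$ everywhere. Set

$$f_j(z):=\tau\varphi(h_j/\tau),\qquad\theta:=\frac1{2(b+1)},\qquad B:=\frac8\theta .$$

*The seminorm.* Let $W\subseteq\mathbb R^L$ be spanned by the eigenvectors of $XX^\top$ with eigenvalue at least $B\Lambda$. This space has two useful properties.

First, its vectors are spread out. A unit vector $u\in W$ equals $Xd$ for some $d$ with $\|d\|^2\le1/(B\Lambda)$. By Lemma IV.1,

$$\|u_T\|^2\le1/B\qquad\text{whenever }|T|\le t.\tag{6}$$

Second, its dimension is small. Let $p:=\lfloor\ln t/\ln(kn)\rfloor$, so that $p\ge(C_0/2)\ln(kn)$. Call two users adjacent if they share a grid. The set $T$ of users within distance $p$ of a user $j$ has size at most $(kn)^p\le t$. Thus

$$((XX^\top)^p)_{jj}=((X_TX_T^\top)^p)_{jj}\le\Lambda^p.$$

Taking the trace gives $\dim W\le LB^{-p}\le L(kn)^{-C_0/2}$.

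For large $C_0$, the unit sphere of $W$ therefore has a $(\sqrt\theta/2)$-net $\mathcal U$ of size at most $(1+4/\sqrt\theta)^{\dim W}\le e^{t/(16n)}$. For $u\in\mathcal U$, obtain $\bar u$ by setting to zero the $t$ coordinates of largest magnitude. Then $\bar u_j^2\le1/t$. Define

$$\|z\|_x^2:=\max_{u\in\mathcal U}\sum_j\bar u_j^2h_j^2,\qquad r:=\sqrt5,$$

taking the seminorm to be zero if $W=\{0\}$. Clearly $\|z\|_x\le\|z\|$.

*Condition (B).* We use Gaussian linearization, as in [15]. For $u\in\mathcal U$, the matrix $A:=\sum_j\bar u_j^2x_jx_j^\top$ has trace at most $1$ and norm at most $n/t$. Let $\gamma:=t/(8n)$, and let $\xi$ be an independent standard Gaussian vector. For subgaussian $z$,

$$\mathbb Ee^{\gamma z^\top Az}=\mathbb Ee^{\sqrt{2\gamma}\langle A^{1/2}\xi,z\rangle}\le\mathbb Ee^{2\gamma\xi^\top A\xi}=\det(I-4\gamma A)^{-1/2}\le e^{4\gamma}.$$

Hence $\Pr[z^\top Az>5]\le e^{-\gamma}$. A union bound over $\mathcal U$ proves (B).

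*Condition (A).* Fix $z\in K_x$ and let $\mathcal B:=\{j:|h_j|>\tau\}$. For $u\in\mathcal U$, (6) and the bound $\|z\|_x^2\le20$ give

$$\|u_{\mathcal B}\|^2\le\frac1B+\frac{20}{\tau^2}\le\frac\theta4 .$$

Since $\mathcal U$ is a net, $\|u_{\mathcal B}\|^2\le\theta\|u\|^2$ for all $u\in W$. For any $d$, the component of $Xd$ orthogonal to $W$ has squared norm at most $B\Lambda\|d\|^2$. Therefore

$$\|(Xd)_{\mathcal B}\|^2\le2\theta\|Xd\|^2+2B\Lambda\|d\|^2,$$

and so

$$\sum_jd^\top\nabla^2f_j(z)\,d\ge\frac{\|Xd\|^2-(b+1)\|(Xd)_{\mathcal B}\|^2}\tau\ge-\frac{2(b+1)B\Lambda}\tau\|d\|^2 .$$

Now $\sigma\ge1$, and $\alpha\ge k^{-1/2}$ implies $\sigma\ge n/(16k)$. Thus $\Lambda/\sigma\le68$, and (A) holds for large $C_2$.

*Error.* We have $|\varphi'(h/\tau)-1-h/\tau|\le(b+2)|h|\mathbf 1\{|h|>\tau\}$. By (2) and Cauchy–Schwarz, $\mathbb E[|h_j|\mathbf 1\{|h_j|>\tau\}]\le2e^{-\tau^2/8}$.

For the linear term, $\sum_jh_jx_{g,j}=\langle X_T^\top X_Te_g,z\rangle$ with $T=\mathcal L_g$. Its expected absolute value is at most $\sqrt2\Lambda$. Since $\Delta_2\sum_jx_{g,j}\le1$ and $\Delta_2\Lambda\le68\alpha/16$,

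$$\mathcal E_g\le\frac{\sqrt2\,\Delta_2\Lambda}\tau+2(b+2)e^{-\tau^2/8}\le\frac\alpha2 .$$

### C. The Case $\alpha<k^{-1/2}$

Here $\tau^2=C_2\ln n$, so few users have large $|h_j|$. However, they may crowd into one grid. We compensate by adding diagonal curvature for these users only.

Fix a smooth $\varphi$ with $\varphi(u)=u$ on $[-2,2]$ and $\varphi'=0$ outside $[-3,3]$. Fix also a smooth, bounded $\psi$ such that

$$\psi=0\text{ on }(-\infty,1],\qquad0\le\psi'\le1,\qquad\psi'=1\text{ on }[2,4],\qquad\psi''\ge-\psi'.$$

Such a function is obtained by letting $\psi'$ increase on $[1,2]$ and pass smoothly into exponential decay after $4$. Set

$$f_j(z):=\tau\varphi\Big(\frac{h_j}\tau\Big)+\tau\psi\Big(\frac{|h_j|+q_j(z)}\tau\Big),\qquad\|z\|_x:=\max_{|T|=t}\frac1t\sum_{j\in T}|h_j|,\qquad r:=\frac\tau4 .$$

On $Q$, we have $q_j\le1$ and $\|\nabla q_j\|_\infty\le2/k$. Hence $f_j=h_j$ whenever $|h_j|\le\tau/2$. In particular, $f_j$ is smooth, and it obeys the required bounds with an absolute constant $b$.

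*Condition (B).* Fix $T$ with $|T|=t$ and signs $s_j$, $j\in T$. Use the partitions of Lemma IV.1, and let $u$ be the sum of the vectors $s_jx_j$ restricted to $\mathcal G_j''$. Then $\|u\|^2\le2t$, and on $Q$,

$$\sum_{j\in T}s_jh_j\le2t+\langle u,z\rangle.$$

For $\tau\ge16$, (2) shows that this sum exceeds $t\tau/4$ with probability at most $e^{-t\tau^2/512}$. There are at most $(2eL/t)^t\le(Ck^2n^2)^t$ choices of $T$ and signs. Also, $k\le n^2$ because $\epsilon\le1$. For large $C_2$, the union bound is at most $e^{-t}\le\delta_0$.

*Condition (A).* Fix $z\in K_x$ and put $c_j:=\psi'((|h_j|+q_j(z))/\tau)$. Fewer than $t$ users have $|h_j|>\tau/2$, so fewer than $t$ have $c_j>0$. If $\varphi''(h_j/\tau)\ne0$, then $2\tau\le|h_j|\le3\tau$, and so $c_j=1$. Consequently, with $v_j:=\operatorname{sgn}(h_j)x_j+\nabla q_j(z)$,

$$d^\top\nabla^2f_j(z)\,d\ge2c_jq_j(d)-\frac{Cc_j}\tau\big(\langle x_j,d\rangle^2+\langle v_j,d\rangle^2\big).$$

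The vector $v_j$ is supported on $\mathcal G_j$, with $\|v_j\|_\infty\le3/\sqrt k$. Summing and applying (5) twice,

$$\sum_jd^\top\nabla^2f_j(z)\,d\ge\Big(2-\frac C\tau\Big)\sum_jc_jq_j(d)-\frac C\tau\|d\|^2\ge-\frac12\|d\|^2 .$$

Since $\sigma\ge1$, this proves (A).

*Error.* The quantity $|(\nabla f_j(z)-x_j)_g|$ vanishes unless $j\in\mathcal L_g$ and $|h_j|>\tau/2$, and it is always at most $C/\sqrt k$. By (2), $\mathcal E_g\le Ce^{-\tau^2/16}\le1/(2n)\le\alpha/2$.

This completes the proof of Theorem IV.1. ∎

## V. Lower Bounds on the Privacy Loss

In this section, the array is any $(k,n)$-regular array; sparsity is not needed. We assume that $1/n\le\alpha\le1/400$ and $0<\delta\le n^{-2}$.

### A. Arbitrary Mechanisms

**Theorem V.1.** *Every $(\epsilon,\delta)$-DP mechanism with $\epsilon\le1$ and error at most $\alpha$ satisfies $\epsilon\ge c\,\Xi\big(\ln(2+1/(\alpha^2n))\big)$.*

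*Proof.* Give all samples of user $j$ in grid $g$ the value $(1+\xi_{g,j})/2$, where $\xi_{g,j}\in[-1,1]$. After an affine map, the mechanism returns estimates $Y_g$ of $S_g:=\sum_{j\in\mathcal L_g}\xi_{g,j}$ with $\mathbb E|Y_g-S_g|\le s:=2\alpha n$.

*Step 1: fingerprinting.* Make each user active independently with probability $q:=200s/n\le1$. Draw independent uniform $p_g\in[-1,1]$. Active users hold independent signs $\xi_{g,j}$ with means $p_g$, and inactive users hold zeros. Let $\hat p_g$ be the projection of $Y_g/(qn)$ onto $[-1,1]$. Then

$$\mathbb E|\hat p_g-p_g|\le\frac{s+\sqrt{qn}}{qn}\le\frac16.$$

Differentiating the product law of the signs and integrating by parts gives

$$\mathbb E\Big[\hat p_g\sum_{j\in\mathcal L_g\text{ active}}(\xi_{g,j}-p_g)\Big]=\mathbb E\Big[(1-p_g^2)\frac{d}{dp_g}\mathbb E[\hat p_g\mid p_g]\Big]=2\,\mathbb E[p_g\hat p_g]\ge\frac13 .$$

Condition on user $j$ being active, and let $A:=\sum_{g\in\mathcal G_j}\hat p_g(\xi_{g,j}-p_g)$. Define $A'$ in the same way, but with $\hat p$ computed after setting the values of user $j$ to zero. Then $A$ and $A'$ are $(\epsilon,\delta)$-close and bounded by $2k$ in absolute value. Also, $\mathbb EA'=0$ and $\mathbb E|A'|\le\sqrt k$. Integrating the positive and negative tails gives

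$$\mathbb EA\le\tfrac12(e^\epsilon-e^{-\epsilon})\sqrt k+4k\delta\le2\epsilon\sqrt k+4k\delta.$$

Summing over users, $G/3\le qL(2\epsilon\sqrt k+4k\delta)$. Since $G/L=k/n$ and $4n\delta\le1/6$,

$$\epsilon\ge\frac{\sqrt k}{2400s}.\tag{7}$$

This proves the theorem if $k$ or $1/(\alpha^2n)$ is bounded by an absolute constant. We now assume that both are large. Put $\bar\delta:=5\sqrt{k/n}$ and $\zeta:=\ln(\epsilon/\bar\delta)$. By (7),

$$\epsilon s\ge8,\qquad\zeta\ge\max\Big\{16,\ \tfrac14\ln\frac1{\alpha^2n}\Big\}.$$

*Step 2: the noise is almost independent of some user.* Now let all $\xi_{g,j}$ be independent uniform signs. Let $N:=Y-S+U$, with $U$ independent and uniform on $[-s,s]^G$.

Since $\mathbb E|N_g|\le3s/2$, the differential entropy of $N$ is at most $G\ln(3es)$. Its conditional entropy given $\xi$ is at least $G\ln(2s)$. The users are independent, so

$$\sum_jI(\xi_j;N)\le I(\xi;N)\le2G.$$

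Hence some user $\ell$ has $I(\xi_\ell;N)\le2k/n$.

Let $\nu$ be the law of $N_{\mathcal G_\ell}$, and let $\nu_v$ be its law given $\xi_\ell=v\in\{\pm1\}^k$. By Pinsker's inequality, $\mathbb E_v\,\mathrm{TV}(\nu_v,\nu)\le\sqrt{k/n}$.

The vector $N_{\mathcal G_\ell}+\xi_\ell$ is a function of $Y$, $U$ and the other users' data. So $\nu_v$ shifted by $v$ is $(\epsilon,\delta)$-close to $\nu_{-v}$ shifted by $-v$. For $\tilde N\sim\nu$ and every event $H$, it follows that

$$\Pr[\tilde N+2v\in H]\le e^\epsilon\Pr[\tilde N\in H]+\delta_v,\qquad\delta_v:=\delta+\mathrm{TV}(\nu_v,\nu)+e\,\mathrm{TV}(\nu_{-v},\nu).$$

Here $\mathbb E_v\delta_v\le\bar\delta$. Iterating $r$ times gives

$$\Pr[\tilde N+2rv\in H]\le e^{\epsilon r}\big(\Pr[\tilde N\in H]+\delta_v/\epsilon\big).\tag{8}$$

*Step 3: detecting the shift.* Take $r:=\lfloor\min\{s,\zeta/(2\epsilon)\}\rfloor$, so that $\epsilon r\ge4$. Let $\chi$ be the projection onto $[-8s,8s]$, and let

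$$H_v:=\Big\{y:\sum_gv_g\chi(y_g)\ge rk\Big\}.$$

Draw $v$ uniformly and independently of $\tilde N$. Hoeffding's inequality gives $\Pr[\tilde N\in H_v]\le e^{-r^2k/(128s^2)}$.

With probability at least $1/2$, we have $\|\tilde N\|_1\le3sk$, and then at least $k/2$ coordinates satisfy $|\tilde N_g|\le6s$. The shift by $2rv$ increases each corresponding summand by $2r$ and decreases no summand. Given $\tilde N$, the unshifted sum is nonnegative with probability at least $1/2$. Thus $\Pr[\tilde N+2rv\in H_v]\ge1/4$.

Averaging (8) over $v$ yields

$$\tfrac14\le e^{\epsilon r-r^2k/(128s^2)}+e^{-\zeta/2}.$$

Therefore $r^2k/(128s^2)\le\epsilon r+\ln8\le2\epsilon r$, that is, $\epsilon\ge rk/(256s^2)$. Either $r\ge s/2$, giving $\epsilon\ge k/(512s)$, or $r\ge\zeta/(4\epsilon)$, giving $\epsilon\ge\sqrt{k\zeta}/(32s)$. ∎

### B. Gridwise Mechanisms

**Theorem V.2.** *Every gridwise $(\epsilon,\delta)$-DP mechanism with $\epsilon\le1$ and error at most $\alpha$ satisfies $\epsilon\ge c\,\Xi(\lambda)$.*

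*Proof.* Let $m:=\lceil8\alpha n\rceil\le9\alpha n$. Call $(g,j)$ *sensitive* if some two inputs to $M_g$ that differ only in user $j$ give outputs at total variation distance at least $1/(2m)$.

Changing the samples of any $m$ users in grid $g$ from $0$ to $1$ moves $\mu_g$ by at least $8\alpha$. By Markov's inequality, it moves the law of $M_g$ by at least $1/2$ in total variation. So any $m$ users in a grid include a sensitive one. Hence at least half of all occupied pairs are sensitive, and some user is sensitive in $k'\ge k/2$ grids.

The inputs to different grids can be chosen separately, so the corresponding pairs of inputs combine into two neighbouring datasets. In each of these grids, take an event with probabilities $p_1,p_0$ under the two datasets, where $p_1-p_0\ge2\gamma$ and $\gamma:=1/(4m)$. Post-process its indicator $\iota$ into a sign with conditional mean

$$\frac{2\gamma}{p_1-p_0}\Big(\iota-\frac{p_0+p_1}2\Big).$$

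We obtain $k'$ independent signs, with mean $\gamma$ under one dataset and $-\gamma$ under the other.

When their sum is at least $\epsilon/\gamma$, the likelihood ratio is at least $e^{2\epsilon}$. A sum of $k'$ unbiased signs is at least $u$ with probability at least $ce^{-Cu^2/k'}$, for $0\le u\le k'$ (see [16]), and a positive bias only increases this probability. Thus either $\epsilon>\gamma k'$, or

$$\delta\ge c\,(1-e^{-\epsilon})\exp\Big(-\frac{C\epsilon^2}{\gamma^2k'}\Big).$$

In the first case we are done. In the second, (7) gives $\epsilon\ge c/n\ge c\sqrt\delta$, so $C\epsilon^2/(\gamma^2k')\ge\lambda/2-C$. This proves the claim for large $\lambda$, and (7) proves it for bounded $\lambda$. ∎

### C. The Range of $\delta$

For fixed $\alpha$, $n$ and sufficiently large fixed $k$, the exponent of $\delta_{\min}$ in Theorem IV.1 cannot grow faster than linearly in $L$. This follows from the standard packing argument [17].

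**Proposition V.1.** *If $G\ge32$ and $\delta\le e^{-G/16}/(4L)$, then $\epsilon^\star(\alpha,\delta)\ge k/(16n)$.*

*Proof.* Draw $\vartheta$ uniformly from $\{0,1\}^G$, and set all samples in grid $g$ to $\vartheta_g$. The rounded output is within Hamming distance $G/4$ of $\vartheta$ with probability at least $1/2$. If the mechanism is instead run on the all-zero dataset, this probability is at most $e^{-G/8}$. Group privacy gives $1/2\le e^{\epsilon L}(e^{-G/8}+L\delta)$, which fails if $\epsilon L\le G/16$. ∎

## VI. Conclusion

We determined the order of the optimal user-level privacy loss for a fixed, small estimation error on regular, locally sparse occupancy arrays. It is $\sqrt k/n$ throughout the range $\delta_{\min}\le\delta\le n^{-2}$, whereas independent releases lose a further factor of order $\sqrt{\min\{k,\ln(1/\delta)\}}$. The cost of a small $\delta$ therefore depends on how users overlap, and is not determined by the sensitivities $\Delta_1,\Delta_2$ alone.

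Several questions remain open. When $\alpha\to0$ with $\alpha\ge n^{-1/2-o(1)}$, the bounds of Theorem II.1 can differ by a factor of order up to $\sqrt\omega$. We have not analyzed the running time of CONJUGATE or optimized any constants. Finally, it would be of interest to characterize $\epsilon^\star$ for arrays between the locally sparse and the fully overlapping ones.

## Appendix A: Proof of Lemma II.1

In a pair $(S,T)$ that violates local sparsity, we may assume that every grid in $S$ contains a user of $T$. Then $v:=|S|+|T|\le2kt$.

Reveal the grids of the users in $T$ one at a time. Each specified incidence has conditional probability at most $n/(L-t)\le2n/L$. Since $L+G\le kL$, the probability of a violation of size $v$ is at most

$$\Big(\frac{ekL}v\Big)^v\Big(\frac{ev}2\Big)^{2v}\Big(\frac{2n}L\Big)^{2v}=\Big(\frac{e^3kn^2v}L\Big)^v.$$

The first two factors count the choices of $v$ vertices and of $2v$ incidences among them. The base on the right is below $1/2$ for $v\le2kt$, so the sum over $v$ is at most $4e^3kn^2/L$.

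Two given users share a grid in a given timeslot with probability at most $n/L$. Hence some pair shares three grids with probability at most $L^2k^3(n/L)^3$. ∎

## Appendix B: Proof of Lemma III.1

Write $h_j:=\langle x_j,Z\rangle$, $D:=\Delta_1/\Delta_2^2$, and $\beta:=(2+\epsilon\rho\lambda)^{-2}$. From the definitions,

$$0\le\Gamma_{ij}\le\kappa\ \ (i\ne j),\qquad\Gamma_{jj}\le1,\qquad\sum_j\Gamma_{j\ell}\le D,\qquad\kappa D\le\rho,$$

$$\sum_jx_{g,j}\le\frac1{\Delta_2}\le D,\qquad\sum_jx_{g,j}^2\le\rho .$$

*Step 1: few neighbours are suppressed.* Let $\mathcal B:=\{j:|h_j|>\tau\}$. For a set $T$ of $u\le2p$ users, every signed sum of the $h_j$, $j\in T$, has variance at most $u(1+2\kappa p)\le14u(1+\kappa\lambda)$. A union bound over the signs gives

$$\Pr[T\subseteq\mathcal B]\le\Big(2e^{-\tau^2/(28(1+\kappa\lambda))}\Big)^u\le\beta^u.\tag{9}$$

Let $N:=\sum_{j\in\mathcal B\setminus\{\ell\}}\Gamma_{j\ell}$. Expand $\mathbb EN^{2p}$, apply (9), and sum over the indices one at a time. Repeated indices contribute at most $2p\kappa$, and new indices at most $\beta D$. Hence

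$$(\mathbb EN^{2p})^{1/(2p)}\le2p\kappa+\beta D.\tag{10}$$

*Step 2: second moments.* Let $P(\gamma):=\mathbb E\,w(h)w(\tilde h)$, where $(h,\tilde h)$ is a centred Gaussian pair with the variances of $(h_i,h_j)$ and covariance $\gamma\in[0,\Gamma_{ij}]$. Price's identity [18] states that

$$P'(\gamma)=\mathbb E\,w'(h)w'(\tilde h),\qquad P''(\gamma)=\mathbb E\,w''(h)w''(\tilde h).$$

Since $w'$ is odd, $P'(0)=0$. Since $w''$ vanishes on $[-\tau,\tau]$, (9) gives $|P''|\le C\beta$. Therefore

$$|\mathbb E\,w'(h_i)w'(h_j)|\le C\beta\Gamma_{ij},\qquad|\operatorname{Cov}(w(h_i),w(h_j))|\le C\beta\Gamma_{ij}^2 .$$

Separating diagonal and off-diagonal terms, the variance in the lemma is at most

$$C\beta\sum_{i,j}x_{g,i}x_{g,j}\Gamma_{ij}^2\le C\beta(\rho+\rho^2)\le\frac C{\epsilon^2}.$$

In the same way,

$$\mathbb E\|\Phi(Z)\|^2\le C\beta\sum_{i,j\ne\ell}\Gamma_{i\ell}\Gamma_{j\ell}\Gamma_{ij}^2\le C\beta(\rho+\rho^2)\le\frac C{\epsilon^2\lambda}.\tag{11}$$

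*Step 3: higher moments.* The Jacobian matrix of $\Phi$ at $Z$ is $\sum_{j\ne\ell}\pi_j^{-1}w''(h_j)\Gamma_{j\ell}x_jx_j^\top$. Its norm is at most $C\tau^{-2}$ times that of the Gram matrix

$$\big(\sqrt{\Gamma_{i\ell}\Gamma_{j\ell}}\;\Gamma_{ij}\big)_{i,j\in\mathcal B\setminus\{\ell\}}.$$

The diagonal part of this matrix has norm at most $\kappa$. Its off-diagonal part is nonnegative and entrywise at most the rank-one matrix $(\kappa\sqrt{\Gamma_{i\ell}\Gamma_{j\ell}})$, whose norm is $\kappa N$. So the Jacobian has norm at most $C\kappa(1+N)/\tau^2$.

Pisier's inequality [19] states that, for Lipschitz $F:\mathbb R^G\to\mathbb R$ and $q\ge2$,

$$(\mathbb E|F(Z)-\mathbb EF(Z)|^q)^{1/q}\le C\sqrt q\,(\mathbb E\|\nabla F(Z)\|^q)^{1/q}.$$

Applying it to $F=\|\Phi\|$, and using (10), (11) and $p\le7\lambda$, we get

$$(\mathbb E\|\Phi(Z)\|^{2p})^{1/(2p)}\le\frac C{\epsilon\sqrt\lambda}+\frac{C\sqrt\lambda}{\tau^2}\big(\kappa+\kappa^2\lambda+\beta\rho\big)\le\frac{C\tau^2}{\epsilon\sqrt\lambda}.$$

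The last step uses $\epsilon\le1$, $\epsilon\lambda\beta\rho\le1$ and $1+\kappa\lambda\le\tau^2$. ∎
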